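# A Short Proof of Strong Convergence for a Strongly Quasi-Nonexpansive Sequence in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of the theorem of Saejung and Wongchan (2013) on viscosity iterations for a strongly quasi-nonexpansive sequence with the NST-condition. The proof consists of one norm estimate and one weak compactness argument. It uses no auxiliary convergence lemma for real sequences.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T:H\to H$. We call $T$ *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$. The cases $L=1$ and $L<1$ give the *nonexpansive mappings* and the *contractions*. If $T$ has a fixed point and the inequality with $L=1$ holds whenever $y\in\operatorname{Fix}(T)$, then $T$ is *quasi-nonexpansive*.

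In 1967, Halpern [1] approximated fixed points of a nonexpansive mapping by the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n\quad(n\ge1).\tag{1}$$
The basic requirements on $\{\alpha_n\}\subset(0,1)$ are

(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=1}^\infty\alpha_n=\infty$.

In 2000, Moudafi [2] replaced $u$ by $f(x_n)$, where $f$ is a contraction. Maingé [3] and Wongchan and Saejung [4] carried this viscosity method over to classes of quasi-nonexpansive mappings. Tian and Jin [5, 6] studied variants involving a strongly monotone operator. In 2013, Saejung and Wongchan [7] unified these results through the scheme
$$x_{n+1}=\alpha_n\bigl(f(x_n)+g(T_nx_n)\bigr)+(1-\alpha_n)T_nx_n\quad(n\ge1).\tag{2}$$
They proved strong convergence under (C1) and (C2) when the Lipschitz constants of $f$ and $g$ have sum less than one and $\{T_n\}$ is a strongly quasi-nonexpansive sequence with the NST-condition. Closely related theorems appear in [8–10].

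The difficulty is that the distance from $x_n$ to the expected limit $p$ need not be monotone. The usual remedy combines Maingé's lemma on nonmonotone sequences [11] with Xu's lemma on recursive inequalities [12], or quotes a lemma that does the work of both [13, 14].

We need none of these lemmas. Under the hypotheses above, we show directly that there is a constant $c>0$ such that, for every $\varepsilon>0$,
$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-p\|\}\quad\text{for all large }n.\tag{3}$$
Convergence is then immediate from (C2).

## 2. Preliminaries

We use Banach's contraction principle, the fact that a bounded sequence in $H$ has a weakly convergent subsequence, and two standard lemmas. The lemmas serve only to define and characterize the limit. We write $P_Cx$ for the point of a nonempty closed convex set $C$ nearest to $x$.

**Lemma 1** (see [15]). *The mapping $P_C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ exactly when $\langle x-p,q-p\rangle\le0$ for all $q\in C$.*

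**Lemma 2.** *Let $T_n:H\to H$ and $F:=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)$. If $\|T_nx-q\|\le\|x-q\|$ for all $n\ge1$, $x\in H$, and $q\in F$, then $F$ is closed and convex.*

*Proof.* A point $q$ lies in $F$ if and only if $\|T_nx-q\|^2\le\|x-q\|^2$ for all $n$ and $x$; for the "if" part, take $x=q$. After cancelling $\|q\|^2$, each of these is a continuous affine inequality in $q$. □

## 3. Main Results

Let $T_n:H\to H$ and $F:=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)$. In the terminology of [7], $\{T_n\}$ is a *strongly quasi-nonexpansive sequence* when

(S1) $F\ne\emptyset$;

(S2) $\|T_nx-q\|\le\|x-q\|$ for all $n\ge1$, $x\in H$, and $q\in F$;

(S3) if $\{z_n\}$ is bounded and $\|z_n-q\|-\|T_nz_n-q\|\to0$ for some $q\in F$, then $\|z_n-T_nz_n\|\to0$.

The *NST-condition* asks that $F$ contain all weak cluster points of every bounded sequence $\{z_n\}$ with $\|z_n-T_nz_n\|\to0$.

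**Theorem 3** ([7, Theorem 6]). *Assume that $\{T_n\}$ satisfies (S1)–(S3) and the NST-condition, that $f:H\to H$ is $\alpha$-Lipschitzian and $g:H\to H$ is $\beta$-Lipschitzian with $\alpha+\beta<1$, and that $\{\alpha_n\}\subset(0,1)$ satisfies (C1) and (C2). Then, for every $x_1\in H$, the sequence (2) converges strongly to the unique point $p$ with $p=P_F(f+g)(p)$.*

By Lemmas 1 and 2, $P_F(f+g)$ is a well-defined contraction, so $p$ exists and is unique. Put
$$v:=f(p)+g(p)-p,\qquad c:=\frac{1-\alpha-\beta}{2},\qquad r_n:=\|x_n-p\|.$$
Then $0<c\le1/2$, and Lemma 1 gives
$$\langle v,q-p\rangle\le0\quad\text{for all }q\in F.\tag{4}$$

The proof has two steps.

**Lemma 4.** *For all $n\ge1$,*
$$\|x_{n+1}-p-\alpha_nv\|\le(1-2c\alpha_n)r_n.\tag{5}$$
*Consequently, $\{x_n\}$ is bounded and $\|x_{n+1}-T_nx_n\|\to0$.*

*Proof.* By (2), the vector on the left of (5) is
$$(1-\alpha_n)(T_nx_n-p)+\alpha_n\bigl(f(x_n)-f(p)\bigr)+\alpha_n\bigl(g(T_nx_n)-g(p)\bigr).$$
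Since $\|T_nx_n-p\|\le r_n$, its norm is at most $(1-\alpha_n+\alpha\alpha_n+\beta\alpha_n)r_n$, which is (5). Hence
$$r_{n+1}\le(1-2c\alpha_n)r_n+\alpha_n\|v\|\le\max\{r_n,\ \|v\|/(2c)\},$$
so $\{x_n\}$ and $\{T_nx_n\}$ are bounded. As $f$ and $g$ are Lipschitzian, (C1) gives $x_{n+1}-T_nx_n=\alpha_n(f(x_n)+g(T_nx_n)-T_nx_n)\to0$. □

**Lemma 5.** *For every $\varepsilon>0$, the set*
$$J:=\bigl\{n:\ r_{n+1}>\max\{\varepsilon,\ (1-c\alpha_n)r_n\}\bigr\}$$
*is finite.*

*Proof.* Let $n\in J$. Then $(1-2c\alpha_n)r_n\le(1-c\alpha_n)^2r_n\le(1-c\alpha_n)r_{n+1}$, so (5) and the Cauchy–Schwarz inequality yield
$$r_{n+1}^2-\alpha_n\langle v,x_{n+1}-p\rangle=\langle x_{n+1}-p-\alpha_nv,\ x_{n+1}-p\rangle\le(1-c\alpha_n)r_{n+1}^2.$$
Therefore
$$\langle v,x_{n+1}-p\rangle\ge cr_{n+1}^2>c\varepsilon^2\quad(n\in J).\tag{6}$$
Also $r_n-r_{n+1}<c\alpha_nr_n$, so (S2) and the triangle inequality give
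$$0\le r_n-\|T_nx_n-p\|\le c\alpha_nr_n+\|x_{n+1}-T_nx_n\|\quad(n\in J).\tag{7}$$
The right side of (7) tends to zero by (C1) and Lemma 4.

Suppose that $J$ is infinite. Set $z_n:=x_n$ for $n\in J$ and $z_n:=p$ otherwise. By (7) and $T_np=p$, condition (S3) applies to this bounded sequence, so $\|z_n-T_nz_n\|\to0$. Together with Lemma 4, this gives $\|x_{n+1}-x_n\|\to0$ along $J$.

Let $q$ be a weak cluster point of $\{x_n\}_{n\in J}$. The NST-condition for $\{z_n\}$ gives $q\in F$, while passing to the limit in (6) gives $\langle v,q-p\rangle\ge c\varepsilon^2$. This contradicts (4). □

*Proof of Theorem 3.* Let $\varepsilon>0$. By Lemma 5, there is an $N$ such that $r_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)r_n\}$ for all $n\ge N$. By induction,
$$r_{n+1}\le\max\Bigl\{\varepsilon,\ r_N\prod_{k=N}^n(1-c\alpha_k)\Bigr\}\quad(n\ge N).\tag{8}$$
The product tends to zero by (C2). Thus $r_n\le\varepsilon$ for all large $n$. □

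*Remark 6.* It is enough that (2) and $\alpha_n\in(0,1)$ hold from some index $n_0$ onward. One then starts the bound in Lemma 4 at $r_{n_0}$ and admits only indices $n\ge n_0$ to $J$.

## 4. Deduced Results

We indicate how the applications in [7, Section 4] follow; no novelty is claimed for them. A mapping $T$ is *strongly quasi-nonexpansive* if the constant sequence $T_n=T$ satisfies (S1)–(S3). For this sequence, the NST-condition says that $I-T$ is *demiclosed at zero*.

### 4.1. The Theorem of Wongchan and Saejung

**Corollary 7** ([4]). *Let $C\subset H$ be nonempty, closed, and convex. Let $T:C\to C$ be strongly quasi-nonexpansive with $I-T$ demiclosed at zero, and let $f:C\to C$ be a contraction. If $x_1\in C$ and $\{\alpha_n\}\subset(0,1)$ satisfies (C1) and (C2), then the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to the point $p=P_{\operatorname{Fix}(T)}f(p)$.*

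*Proof.* Lemma 2 holds with $x$ and $q$ restricted to $C$, and $P_{\operatorname{Fix}(T)}f$ is a contraction of $C$. The points $x_n$, $z_n$, and $p$ all lie in $C$, so the proof of Theorem 3 applies with $T_n=T$, $g=0$, and $\beta=0$. □

### 4.2. The Schemes of Tian and Jin

A mapping $A$ is *$\eta$-strongly monotone* when $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. The rescaling used in [7, Theorem 17] covers the schemes of both [5] and [6].

**Corollary 8.** *Let $\{T_n\}$ and $\{\alpha_n\}$ be as in Theorem 3. Let $A:H\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian, and let $h:H\to H$ be $L$-Lipschitzian with $0\le L<\eta$. Then, for every $x_1\in H$, the iteration*
$$x_{n+1}=\alpha_nh(x_n)+(I-\alpha_nA)T_nx_n\tag{9}$$
*converges strongly to a point $p$ with $p=P_F(I-A+h)(p)$.*

*Proof.* Choose $t>0$ with $2t\eta<1$ and $t\kappa^2<2(\eta-L)$. Expanding the squared norm shows that $g:=I-tA$ is Lipschitzian with constant
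$$\sqrt{1-2t\eta+t^2\kappa^2}\le1-t\eta+\tfrac12t^2\kappa^2<1-tL.$$
With $f:=th$, the iteration (9) is (2) with parameters $\alpha_n/t$, which eventually lie in $(0,1)$. By Theorem 3 and Remark 6, it converges to a point $p\in F$ satisfying (4) with $v=t(h(p)-Ap)$. Divide (4) by $t$ and apply Lemma 1. □

## 5. A Discussion on Earlier Proofs

The proof in [7] first establishes boundedness. It then derives a second, implicit estimate for $r_{n+1}^2$ and bounds an upper limit along every subsequence on which $r_n$ is asymptotically nondecreasing. The passage from these facts to convergence is delegated to [14, Lemma 2.5]. The short proof of the Halpern case in [10, Theorem 2.3] likewise delegates this step, to the lemma of Saejung and Yotkaew [13].

Aoyama, Kimura, and Kohsaka [8], working in Banach spaces, run the compactness argument twice, once with Xu's lemma and once with Maingé's. Another known device absorbs a residual divided by $\alpha_n$ into the error term of the recursion (cf. [16]); it avoids Maingé's lemma but keeps Xu's. For Halpern iterations in finite dimensions, Barros et al. [17, Lemma 3.1] use a scalar lemma whose proof treats the lower and upper limits separately.

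Several of our ingredients come from this literature. The boundedness argument and the use of a weak cluster point against (4) are standard, and both occur in [7]. Filling the unused indices with $p$ is the device of [8, Lemmas 3.5 and 3.6]. The idea of examining the steps at which the error fails to decrease is Maingé's [11], and an analogue of (6) for those steps appears in the proof of [8, Lemma 4.4].

The simplification comes from testing $r_{n+1}$ against $\max\{\varepsilon,(1-c\alpha_n)r_n\}$ instead of $r_n$. With the test $r_{n+1}\ge r_n$, the remaining steps are only known to decrease the error, and a second argument must show that it decreases to zero. Our test spends half of the contraction $2c\alpha_n$ in (5) and leaves the other half to produce (6). By (C1), this change is too small to disturb the compactness argument. By (C2), it is large enough to bring the error down to $\varepsilon$. The floor $\varepsilon$ makes the exceptional steps finite in number, so they need not be tracked. Thus the second estimate, the distinction between monotone and nonmonotone errors, and the scalar convergence lemmas are all dispensed with.
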